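# Transfer Theorems for Agent-Knowledge Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agent-knowledge logic, introduced by Nishimura (2024), describes a social network in every possible world together with an epistemic frame for every agent. We ask when this logic, extended with a universal operator in each dimension, inherits completeness and decidability from its two classes of countable frames. We show two main results. First, the hybrid logics of the two classes and a fixed list of axioms and rules axiomatize the combination whenever both classes are *limit-closed*. This is a weak compactness property that every first-order definable class has. Second, the combination is then decidable if, for each class, one can decide whether a formula has a model in which given formulas hold at infinitely many points. Both results are sharp: each fails whenever a class violating its assumptions is combined with one fixed class that satisfies them. We also show that the logic of finite models is undecidable when both the number of friends and the size of information cells have non-trivial bounds.

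## 1 Introduction

Epistemic logic usually treats agents as indices of modal operators. The Facebook logic of Seligman et al. [18] makes them a dimension of the model instead. Nishimura [11] developed this idea into *agent-knowledge logic*, in which every world $y$ carries a relation $R_y$ between agents and every agent $x$ carries a relation $S_x$ between worlds. That paper studies decidability for unrestricted relations, observes that applications impose conditions on them, and proposes a universal operator and a Hilbert-style axiomatization as future work.

The conditions vary with the application. A network may be a graph of bounded degree, a forest, or a ranking. An epistemic frame may be a partition or a plausibility order. One would like to know whether a well-behaved theory of networks can always be combined with a well-behaved theory of knowledge.

For the two standard ways of combining modal logics, the answers are opposite. Fusions preserve completeness and decidability [9], whereas even the product of two logics of linear orders is undecidable [15]. Agent-knowledge logic resembles a fusion, but nominals and universal operators make its dimensions interact. Suppose that every agent ranks the worlds strictly by increasing plausibility, and consider the sentence "every world is the most plausible one for somebody":
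$$\mathsf A_K\mathsf E_A\Box_K\bot .$$
It implies that there are at least as many agents as worlds. Counting of this kind can destroy transfer. Kontchakov et al. [8] recently showed that counting up to one does so for fusions of one-variable first-order modal logics.

In this paper, we prove general transfer theorems despite this interaction. We work with countable frames and a universal operator in each dimension, and we use two conditions on a frame class (Definition 2.3).

- If both classes are *limit-closed*, one uniform Hilbert system is complete (Theorem 4.1). This covers all first-order frame conditions.
- If both are also *infinitely decidable*, the combination is decidable (Theorem 5.1). For example, it is decidable with linear orders in both dimensions.
- A single test class shows that these assumptions are necessary for the respective conclusions (Theorem 6.1). Thus no further class can be added to the family without losing decidability of some combination.

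Natural classes can fall outside this family. On finite models with at most $\ell\ge1$ friends per agent and information cells of size at most $m\ge 2$, the logic is undecidable, and removing either bound makes it decidable (Theorem 7.1).

The closest earlier work is by Balbiani and Fernández González [1], who show that the basic modal logic of such *indexed frames* is a fusion and treat particular frame conditions. Sano axiomatizes hybrid products and their extensions by pure axioms [16], as well as Facebook logic [17]. Our theorems place no restriction on the form of the axioms and do not assume the finite model property.

Several ideas are borrowed. Surrogate variables come from the theory of fusions [9], and the naming rule from hybrid logic [6]. Separating finitely many exceptional elements from repeatable ones is the method of Grädel et al. [7] for two-variable logic with counting. Particular families of degree constraints have been studied in [3, 4], while our main lemma handles arbitrary closed sets of degree vectors. The importance of satisfiability in infinite models for combining theories was shown by Bonacina et al. [5]. We adapt the term "infinitely decidable" from [19] and the use of test theories from [13]. Diophantine encodings related to ours appear in [2, 8].

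Section 2 gives the definitions, and Section 3 reduces satisfiability to a problem about matrices. Sections 4 and 5 prove the transfer theorems, and Section 6 proves their sharpness. Section 7 treats finite models, and Section 8 lists remaining questions.

## 2 Preliminary

### 2.1 Hybrid Logic

A *frame* is a pair $(W,R)$, where $W$ is non-empty and countable (possibly finite) and $R\subseteq W^2$. All classes of frames are closed under isomorphism. A class is *elementary* if it consists of the countable models of a first-order theory with equality.

*Hybrid formulas* are given by
$$\chi::=q\mid i\mid\neg\chi\mid\chi\land\chi\mid\Box\chi\mid\mathsf A\chi .$$
A valuation assigns a subset of $W$ to each variable $q$ and a singleton to each nominal $i$. The operator $\Box$ ranges over $R$-successors and $\mathsf A$ over all points. Their duals are $\Diamond$ and $\mathsf E$. We write $\mathrm{Log}(\mathcal C)$ for the set of hybrid formulas valid in a class $\mathcal C$.

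### 2.2 Agent-Knowledge Logic

**Definition 2.1.** For $d\in\{A,K\}$, take countably infinite sets $\mathbf{Prop}_d$ and $\mathbf{Nom}_d$, all pairwise disjoint. Their elements are the *$d$-atoms*. Formulas are given by
$$\varphi::=\alpha\mid\neg\varphi\mid\varphi\land\varphi\mid\Box_d\varphi\mid\mathsf A_d\varphi ,$$
where $\alpha$ is an atom. We use $a,b$ for elements of $\mathbf{Nom}_A$ and $k,l$ for elements of $\mathbf{Nom}_K$.

The duals are $\Diamond_d$ and $\mathsf E_d$. We put $\mathsf U\varphi=\mathsf A_A\mathsf A_K\varphi$ and $\hat{\mathsf U}\varphi=\neg\mathsf U\neg\varphi$. For $n\in\mathbf{Nom}_d$, we put $@_n\varphi=\mathsf A_d(n\to\varphi)$. Hence the language of [11] is a fragment of ours.

**Definition 2.2.** A *model over $(\mathcal C,\mathcal D)$* is a tuple $(W_A,W_K,(R_y)_{y\in W_K},(S_x)_{x\in W_A},V)$ where

- $(W_A,R_y)\in\mathcal C$ for every world $y$,
- $(W_K,S_x)\in\mathcal D$ for every agent $x$,
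- $V$ assigns a subset of $W_d$ to every $d$-atom, and this subset is a singleton for a nominal.

At a pair $(x,y)$, an $A$-atom $\alpha$ holds if $x\in V(\alpha)$, and a $K$-atom $\alpha$ holds if $y\in V(\alpha)$. The modal clauses are
$$
\begin{aligned}
(x,y)\models\Box_A\varphi&\iff (x',y)\models\varphi\text{ whenever }xR_yx',\\
(x,y)\models\Box_K\varphi&\iff (x,y')\models\varphi\text{ whenever }yS_xy',\\
(x,y)\models\mathsf A_A\varphi&\iff (x',y)\models\varphi\text{ for all }x'\in W_A,\\
(x,y)\models\mathsf A_K\varphi&\iff (x,y')\models\varphi\text{ for all }y'\in W_K.
\end{aligned}
$$
We write $\mathrm{AK}(\mathcal C,\mathcal D)$ for the set of formulas valid in these models.

For first-order frame conditions, the Löwenheim–Skolem theorem shows that allowing uncountable models would give the same logic.

### 2.3 Two Conditions on Frame Classes

**Definition 2.3.** A *query* is a tuple $(\chi;\psi_1,\dots,\psi_n)$ of hybrid formulas, where $n\ge0$. For $\kappa\in\mathbb N\cup\{\infty\}$, it is *$\kappa$-satisfiable in $\mathcal C$* if some model on a frame in $\mathcal C$ makes $\chi$ true somewhere and makes each $\psi_j$ true at $\kappa$ or more points.

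- $\mathcal C$ is *limit-closed* if every query that is $N$-satisfiable for all $N\in\mathbb N$ is $\infty$-satisfiable.
- $\mathcal C$ is *infinitely decidable* if $\infty$-satisfiability of queries is decidable.

Taking $n=0$ shows that $\mathrm{Log}(\mathcal C)$ is decidable when $\mathcal C$ is infinitely decidable.

**Proposition 2.4.** Every elementary class is limit-closed.

*Proof.* Translate the query into first-order logic, and apply the compactness and Löwenheim–Skolem theorems. ∎

## 3 From Models to Matrices

Fix classes $\mathcal C_A=\mathcal C$ and $\mathcal C_K=\mathcal D$, and a formula $\varphi$. Let $\Sigma$ be the set of subformulas of $\hat{\mathsf U}\varphi$. A *colour* is a subset of $\Sigma$ containing $\hat{\mathsf U}\varphi$, and $\Gamma$ is the finite set of colours.

Take a hybrid variable $q_\psi$ for each $\psi\in\Sigma$ and a hybrid nominal $i_n$ for each nominal $n\in\Sigma$. For $t\in\Gamma$, put
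$$\tau_t=\bigwedge_{\psi\in t}q_\psi\land\bigwedge_{\psi\in\Sigma\setminus t}\neg q_\psi .$$
Let $\lambda_d$ be the conjunction of the following hybrid formulas, with subscripts ranging over $\Sigma$:

- $\mathsf A q_{\hat{\mathsf U}\varphi}$;
- $\mathsf A(q_{\neg\psi}\leftrightarrow\neg q_\psi)$ and $\mathsf A(q_{\psi\land\psi'}\leftrightarrow q_\psi\land q_{\psi'})$;
- $\mathsf A(q_{\Box_d\psi}\leftrightarrow\Box q_\psi)$ and $\mathsf A(q_{\mathsf A_d\psi}\leftrightarrow\mathsf Aq_\psi)$;
- $\mathsf A(q_n\leftrightarrow i_n)$ for $n\in\mathbf{Nom}_d$;
- $\mathsf Aq_\alpha\lor\mathsf A\neg q_\alpha$ for atoms $\alpha$ of the other dimension.

**Definition 3.1.** A colouring $f:W\to\Gamma$ is *$d$-admissible* if $\lambda_d$ holds in some model $(W,R,V)$ with $(W,R)\in\mathcal C_d$ and $V(q_\psi)=\{w\mid\psi\in f(w)\}$ for all $\psi\in\Sigma$.

A *matrix* is a map $M:X\times Y\to\Gamma$, where $X$ and $Y$ are non-empty and countable. It is *admissible* if every $M(\cdot,y)$ is $A$-admissible and every $M(x,\cdot)$ is $K$-admissible.

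**Lemma 3.2.** The formula $\varphi$ is satisfiable over $(\mathcal C,\mathcal D)$ if and only if an admissible matrix exists.

*Proof.* Given a model satisfying $\varphi$, let $M(x,y)$ consist of the members of $\Sigma$ true at $(x,y)$. The relations $R_y$ and $S_x$ witness admissibility.

Conversely, let $M$ be admissible. Put $W_A=X$ and $W_K=Y$, and choose $R_y$ and $S_x$ witnessing the admissibility of $M(\cdot,y)$ and $M(x,\cdot)$. By $\lambda_K$, whether an $A$-atom belongs to $M(x,y)$ depends only on $x$. By $\lambda_A$, each $A$-nominal in $\Sigma$ belongs to it for exactly one $x$. The same holds with the dimensions exchanged. This defines $V$ on the atoms in $\Sigma$, and we extend it arbitrarily.

By induction, $(x,y)\models\psi$ if and only if $\psi\in M(x,y)$, for all $\psi\in\Sigma$. The steps for $\Box_d$ and $\mathsf A_d$ are the corresponding clauses of $\lambda_d$. In particular, $\hat{\mathsf U}\varphi$ holds. ∎

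**Definition 3.3.** The *profile* of a colouring $f$ is the vector $(|f^{-1}(t)|)_{t\in\Gamma}$ in $(\mathbb N\cup\{\infty\})^\Gamma$. Let $P_d$ be the set of profiles of $d$-admissible colourings.

Two colourings of countable sets with the same profile differ by a bijection. Hence such a colouring is $d$-admissible exactly when its profile is in $P_d$.

A sequence of vectors *converges* to $v$ if its $t$-th coordinate eventually equals $v_t$ when $v_t$ is finite, and tends to $\infty$ otherwise. Every sequence has a convergent subsequence.

For a vector $v$ and $N\in\mathbb N$, take new nominals $i_{t,j}$, where $0\le j<v_t$ if $v_t$ is finite and $0\le j<N$ otherwise. Let $\delta_{v,N}$ be the conjunction of

- $\mathsf E(i_{t,j}\land\tau_t)$ for all these nominals;
- $\mathsf A\neg(i\land i')$ for any two distinct ones;
- $\mathsf A(\tau_t\to\bigvee_j i_{t,j})$ whenever $v_t$ is finite.

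**Lemma 3.4.**

1. If $\mathcal C_d$ is infinitely decidable, then membership in $P_d$ is decidable, uniformly in $\varphi$.
2. If $\mathcal C_d$ is limit-closed, then $v\in P_d$ if and only if $\lambda_d\land\delta_{v,N}$ is satisfiable in $\mathcal C_d$ for every $N$. In particular, $P_d$ is closed under limits.

*Proof.* Consider the query whose first entry is $\lambda_d\land\delta_{v,0}$ and whose other entries are the $\tau_t$ with $v_t=\infty$. It is $\infty$-satisfiable exactly when $v\in P_d$. It is $N$-satisfiable exactly when $\lambda_d\land\delta_{v,N}$ is satisfiable. This gives (1) and the equivalence in (2).

If members of $P_d$ converge to $v$, then for each $N$ a sufficiently late member gives a model of $\lambda_d\land\delta_{v,N}$. ∎

## 4 Proof System

In this section, we define a system $\mathbf H(\mathcal C,\mathcal D)$ and prove the following theorem.

**Theorem 4.1.** If $\mathcal C$ and $\mathcal D$ are limit-closed, then the theorems of $\mathbf H(\mathcal C,\mathcal D)$ are exactly the members of $\mathrm{AK}(\mathcal C,\mathcal D)$.

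A *$d$-instance* of a hybrid formula is obtained by uniformly replacing its variables by agent-knowledge formulas, its nominals by members of $\mathbf{Nom}_d$, and $\Box,\mathsf A$ by $\Box_d,\mathsf A_d$.

**Definition 4.2.** The axioms of $\mathbf H(\mathcal C,\mathcal D)$ are:

- **(Inst)** all $A$-instances of $\mathrm{Log}(\mathcal C)$ and all $K$-instances of $\mathrm{Log}(\mathcal D)$;
- **(Rig)** $\alpha\to\mathsf A_K\alpha$ for $A$-atoms, and $\alpha\to\mathsf A_A\alpha$ for $K$-atoms;
- **(Com)** $\mathsf A_A\mathsf A_K\psi\leftrightarrow\mathsf A_K\mathsf A_A\psi$.

The rules are modus ponens, necessitation for $\mathsf A_A$ and $\mathsf A_K$, and

- **(Name)** from $n\to\psi$ infer $\psi$, if the nominal $n$ does not occur in $\psi$.

The system is sound for arbitrary classes. For (Inst), fixing one coordinate of a model gives a hybrid model in the other. For (Name), reinterpret $n$ at a point refuting $\psi$.

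By (Inst), the system contains propositional logic, and $\mathsf A_A$ and $\mathsf A_K$ are S5 operators. They commute by (Com), so $\mathsf U$ is also an S5 operator, and $\vdash\mathsf U\psi\to\mathsf A_d\psi$.

**Lemma 4.3.** The following formulas are provable.

1. $\hat{\mathsf U}(a\land k)$.
2. $k\land\mathsf A_A\psi\to\mathsf U(k\to\psi)$ and $a\land\mathsf A_K\psi\to\mathsf U(a\to\psi)$.
3. $a\land k\land\psi\to\mathsf U(a\land k\to\psi)$.

*Proof.* For $n\in\mathbf{Nom}_d$, (Inst) gives $\mathsf E_dn$ and $n\land\psi\to\mathsf A_d(n\to\psi)$.

(1) From $\mathsf E_Kk$ and (Rig) we get $a\to\mathsf E_K(a\land k)$. Now use $\mathsf E_Aa$.

(2) By (Rig), $k\land\mathsf A_A\psi$ implies $\mathsf A_A(k\land\psi)$, which implies $\mathsf A_A\mathsf A_K(k\to\psi)$. The second formula is symmetric, using (Com).

(3) The antecedent implies $k\land\mathsf A_A(a\to\psi)$. Apply (2). ∎

Write $[a,k]\psi$ for $\hat{\mathsf U}(a\land k\land\psi)$. By (1) and (3), it is provably equivalent to $\mathsf U(a\land k\to\psi)$. Therefore, if $\Delta$ is maximally consistent, so is
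$$\Delta_{ak}=\{\psi\mid[a,k]\psi\in\Delta\}.$$

**Lemma 4.4.** Every consistent formula belongs to a maximally consistent set $\Delta$ such that
$$
\begin{aligned}
\mathsf A_A\psi\in\Delta_{ak}&\iff\psi\in\Delta_{bk}\text{ for all }b,\\
\mathsf A_K\psi\in\Delta_{ak}&\iff\psi\in\Delta_{al}\text{ for all }l.
\end{aligned}
$$

*Proof.* The left-to-right directions hold for every maximally consistent set, by Lemma 4.3(2). For the other directions, run the Lindenbaum construction from the given formula. Whenever $[a,k]\mathsf E_A\psi$ is added, also add $[b,k]\psi$ for a fresh $b$. Do the same for $\mathsf E_K$.

We check that this preserves consistency. Let $\theta$ be the conjunction of the finitely many formulas added so far, including $[a,k]\mathsf E_A\psi$. Suppose that $\vdash\theta\to\neg[b,k]\psi$. By S5,
$$\vdash b\to(\hat{\mathsf U}\theta\to\neg(k\land\psi)).$$
By (Name) and S5, we get $\vdash\theta\to\mathsf U\neg(k\land\psi)$. However, $\theta$ implies $\hat{\mathsf U}(k\land\mathsf E_A\psi)$. By (Rig), it then implies $\hat{\mathsf U}\mathsf E_A(k\land\psi)$, and hence $\hat{\mathsf U}(k\land\psi)$. So $\theta$ was already inconsistent. ∎

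*Proof of Theorem 4.1.* It remains to satisfy a consistent formula $\varphi$. Take $\Delta\ni\varphi$ from Lemma 4.4. Since $\mathsf U\hat{\mathsf U}\varphi\in\Delta$, every $\Delta_{ak}$ contains $\hat{\mathsf U}\varphi$.

Put $a\sim b$ if $b\in\Delta_{ak}$. By (Rig) and Lemma 4.4, this does not depend on $k$. If $a\sim b$ and $\psi\in\Delta_{ak}$, then $\hat{\mathsf U}(a\land k\land b\land\psi)\in\Delta$, so $\psi\in\Delta_{bk}$. By maximality, and since $b\in\Delta_{bk}$, we have
$$a\sim b\iff\Delta_{ak}=\Delta_{bk}.$$
Thus $\sim$ is an equivalence relation. Define $\sim$ on $\mathbf{Nom}_K$ symmetrically. We obtain a well-defined matrix
$$M([a],[k])=\Sigma\cap\Delta_{ak}.$$

Suppose that the profile $v$ of some $M(\cdot,[k])$ is not in $P_A$. By Lemma 3.4(2), we have $\neg(\lambda_A\land\delta_{v,N})\in\mathrm{Log}(\mathcal C)$ for some $N$. Form the $A$-instance that replaces each $q_\psi$ by $\psi$, each $i_b$ by $b$, and the $i_{t,j}$ by representatives of distinct classes of colour $t$ in $M(\cdot,[k])$. This instance is an axiom, so it belongs to $\Delta_{ak}$ for every $a$.

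On the other hand, the instance of $\lambda_A$ belongs to $\Delta_{ak}$. Its first conjunct follows from $\hat{\mathsf U}\varphi$, its equivalences become trivial, and its last conjuncts follow from (Rig) and S5. The instance of $\delta_{v,N}$ belongs to $\Delta_{ak}$ by Lemma 4.4 and the choice of representatives. This is a contradiction.

Symmetrically, every $M([a],\cdot)$ has its profile in $P_K$. Hence $M$ is admissible, and Lemma 3.2 applies. ∎

## 5 Decidability

Our second main result is the following.

**Theorem 5.1.** If $\mathcal C$ and $\mathcal D$ are limit-closed and infinitely decidable, then $\mathrm{AK}(\mathcal C,\mathcal D)$ is decidable.

A satisfiable formula may have only infinite models, and a matrix may contain infinitely many different profiles. We show that finitely many profiles always suffice, and that a finite object certifies that they fit together.

### 5.1 Blueprints

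We view a matrix as a complete bipartite graph with coloured edges. Its two *sides* are the agents and the worlds. The profile of a vertex counts its edges of each colour. A vector is *allowed* on the side of worlds if it is in $P_A$, and on the side of agents if it is in $P_K$.

**Definition 5.2.** A *blueprint* consists of

- disjoint finite sets $Z$ of *core vertices* and $G$ of *kinds*, each element being assigned a side, such that $Z$ meets both sides;
- a *target* $v(u)\in(\mathbb N\cup\{\infty\})^\Gamma$ for each $u\in Z\cup G$;
- a colour $c(u,z)$ for all $u\in Z\cup G$ and $z\in Z$ on opposite sides, with $c(u,z)=c(z,u)$ when $u\in Z$;
- a set $\Lambda\subseteq\Gamma$ of *free* colours.

Let $n_t(u)$ be the number of $z\in Z$ with $c(u,z)=t$. We say that $u$ *has room for* $t$ if $n_t(u)<v_t(u)$. We require the following conditions.

- **(B1)** $n_t(u)\le v_t(u)$ for all $u$ and $t$.
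- **(B2)** If $g\in G$, $z\in Z$ and $c(g,z)=t$, then $v_t(z)=\infty$. If $g,h\in G$ are on opposite sides, then $v_t(g)=v_t(h)=\infty$ for some $t$.
- **(B3)** If a kind has room for $t$, then $t$ is free. If $z\in Z$ has room for $t$, then either $c(g,z)=t$ for some kind $g$, or $t$ and all the colours $c(g,z)$ with $g\in G$ are free.
- **(B4)** For every free colour, each side has a kind with room for it.

**Lemma 5.3.** For every blueprint, there is a matrix in which the profile of each vertex is the target of some element of $Z\cup G$ on its side.

*Proof.* Start with $Z$, coloured by $c$. We add vertices one at a time. Each added vertex has a kind and inherits its target. We maintain two invariants.

1. No vertex exceeds its target in any colour.
2. Every added vertex has reached its target in every non-free colour.

A *standard addition* of a vertex of kind $g$ colours its edges as follows. The edge to $z\in Z$ gets $c(g,z)$. The edge to an earlier vertex of kind $h$ gets a colour $t$ with $v_t(g)=v_t(h)=\infty$. This preserves (1) by (B1) and (B2). It preserves (2) because $n_t(g)=v_t(g)$ for non-free $t$, by (B1) and (B3).

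Suppose that a vertex $u$ is below its target in colour $t$. We show how to give it one more edge of that colour.

If $u\in Z$ and $c(g,u)=t$ for some kind $g$, make a standard addition of kind $g$.

Otherwise, $t$ is free. For an added vertex, this follows from (2). A core vertex $u$ still has its $n_t(u)$ original edges of colour $t$, so it has room for $t$. Then (B3) says that $t$ and all the colours $c(g,u)$ are free.

By (B4), choose a kind $g$ opposite to $u$ with room for $t$. Make a standard addition of kind $g$, except that the edge to $u$ gets colour $t$. If $v_t(g)$ is finite, the new vertex has at most $n_t(g)+1\le v_t(g)$ edges of colour $t$. Since $u$ was below its target, (1) is preserved. If $u\in Z$, the replaced colour $c(g,u)$ is free, so (2) is preserved as well.

Now consider every pair of a vertex and a colour infinitely often, adding an edge in this way whenever the vertex is below its target. In the union of the stages, every profile equals its target. ∎

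**Lemma 5.4.** For every matrix $M$, there is a blueprint in which each target is a limit of profiles of vertices of $M$ on the same side.

*Proof.* Call a colour free if $M$ has infinitely many pairwise disjoint edges of that colour. For a non-free colour, a maximal set of pairwise disjoint edges of that colour is finite, and its endpoints meet every edge of that colour. Hence there is a finite set $Z_0$ of vertices that meets both sides and every edge of a non-free colour.

Obtain $Z$ from $Z_0$ by adding all $t$-neighbours of $z$ whenever $z\in Z_0$ has only finitely many $t$-neighbours. Then $Z$ is finite. Each $z\in Z$ gets its profile in $M$ as its target, and $c$ agrees with $M$ on $Z$.

Call an infinite sequence $g=(g_0,g_1,\dots)$ of distinct vertices outside $Z$, all on one side, *settled* if

- its profiles converge to a vector $v(g)$, and all of them agree with $v(g)$ on its finite coordinates;
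- for each opposite $z\in Z$, all the edges $g_jz$ have the same colour $c(g,z)$.

Every infinite sequence of distinct vertices on one side has a settled subsequence. We take the following finitely many settled sequences as kinds.

- (a) For each free $t$, choose infinitely many pairwise disjoint $t$-edges avoiding $Z$. On each side, take a settled sequence of their endpoints.
- (b) For each $z\in Z_0$ and each $t$ with $v_t(z)=\infty$, take a settled sequence of $t$-neighbours of $z$.

We verify the four conditions.

(B1) This is clear for core vertices. Every member of a kind $g$ has at least $n_t(g)$ edges of colour $t$, so $v_t(g)\ge n_t(g)$.

(B2) The vertex $z$ is joined to every $g_j$ in colour $c(g,z)$, which gives the first statement. For opposite kinds $g$ and $h$, let $B$ be the sum of all finite coordinates of $v(g)$ and $v(h)$. Among the $N^2$ edges $g_ih_j$ with $i,j<N$, at most $BN$ have a colour whose coordinate is finite in $v(g)$ or in $v(h)$. Taking $N>B$ gives the second statement.

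(B3) If a kind $g$ has room for $t$, some $g_j$ has a $t$-edge to a vertex outside $Z$. This edge avoids $Z_0$, so $t$ is free.

If $z\in Z$ has room for $t$, it has a $t$-neighbour outside $Z$. If $z\in Z_0$, then $v_t(z)=\infty$ by the definition of $Z$, and (b) supplies the required kind. If $z\notin Z_0$, every edge from $z$ to a vertex outside $Z$ avoids $Z_0$. Thus $t$ and all the colours $c(g,z)$ are free.

(B4) Let $g$ be a kind chosen for $t$ in (a). Each $g_j$ has a $t$-neighbour outside $Z$, so $v_t(g)\ge n_t(g)+1$. ∎

*Proof of Theorem 5.1.* We claim that $\varphi$ is satisfiable if and only if there is a blueprint all of whose targets are allowed on their sides.

If $\varphi$ is satisfiable, apply Lemma 5.4 to an admissible matrix. The targets are allowed because $P_A$ and $P_K$ are closed under limits. Conversely, Lemma 5.3 turns such a blueprint into an admissible matrix.

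Blueprints are finite objects, conditions (B1)–(B4) are decidable, and Lemma 3.4(1) decides whether a target is allowed. Hence the satisfiable formulas are recursively enumerable. By Theorem 4.1 and the decidability of $\mathrm{Log}(\mathcal C)$ and $\mathrm{Log}(\mathcal D)$, so are the unsatisfiable formulas. Running both searches decides satisfiability. ∎

### 5.2 Examples

We use two known results. Satisfiability and finite satisfiability are decidable for $\mathrm C^2$, the two-variable fragment of first-order logic with counting quantifiers [7, 12]. The monadic second-order theory of the infinite binary tree is decidable, and finiteness of a set is definable in it [14].

The *inflation* of $(W,R)$ along a surjection $h:W'\to W$ is the frame $(W',R')$, where $uR'w$ if and only if $h(u)Rh(w)$. Pulling back a valuation along $h$ preserves the truth of a hybrid formula, provided that each point named in that formula has only one preimage.

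**Corollary 5.5.** $\mathrm{AK}(\mathcal C,\mathcal D)$ is decidable and is axiomatized by $\mathbf H(\mathcal C,\mathcal D)$ whenever each of $\mathcal C$ and $\mathcal D$ is one of the following.

1. A class defined by a $\mathrm C^2$ sentence, such as all frames, symmetric irreflexive frames with or without a degree bound, or tournaments.
2. The linear orders, total preorders, equivalence relations, or undirected forests, or a subclass of one of these defined by a first-order sentence.
3. A class closed under inflation whose hybrid logic is decidable.

*Proof.* The classes in (1) and (2) are elementary, so only infinite decidability needs proof.

For (1), translate the query into $\mathrm C^2$. To make a set infinite, say that a fresh binary relation is an injective, non-surjective function on it.

For (2), the four classes consist of the non-empty substructures of, respectively, $\mathbb Q$, the set $\mathbb Q\times\mathbb N$ ordered by its first coordinate, the set $\mathbb N\times\mathbb N$ partitioned by its first coordinate, and the infinitely branching tree. Each structure is interpretable in the binary tree with nodes representing its points. Thus $\infty$-satisfiability is expressed by a monadic second-order sentence about that tree.

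For (3), let $\nu$ be the disjunction of the nominals in a query. If the query is $N$-satisfiable for all $N$, then $\chi\land\bigwedge_j\mathsf E(\psi_j\land\neg\nu)$ is satisfiable. If this formula is satisfiable, replacing every unnamed point by infinitely many copies shows that the query is $\infty$-satisfiable. These three conditions are therefore equivalent, which gives both required properties. ∎

The proofs of Theorems 4.1 and 5.1 use nothing about $\Box$ except that a frame interprets it as an operation on subsets. They therefore apply to any finite family of operators in each dimension, with one clause of $\lambda_d$ per operator and Definition 2.3 read in the enlarged language. For example, in case (2) we may add any first-order definable operators, such as graded modalities or Since and Until. We may also add the variables of Facebook logic, whose truth depends on both coordinates. They need no clause in $\lambda_d$ and no instance of (Rig).

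## 6 Necessity of the Assumptions

**Theorem 6.1.** There is an elementary, infinitely decidable class $\mathcal T$ such that, for every class $\mathcal C$:

1. $\mathbf H(\mathcal C,\mathcal T)$ is complete if and only if $\mathcal C$ is limit-closed.
2. $\mathrm{AK}(\mathcal C,\mathcal T)$ is decidable if and only if $\mathcal C$ is limit-closed and infinitely decidable.

**Definition 6.2.** A *star* is a frame with a *centre* $o$ that has no successors, in which every other point $w$ has successor set $\{o\}$ or $\{o,w\}$. We call $w$ *plain* in the first case and *looped* in the second.

Fix an effective enumeration of Turing machines, run on empty input, in which machine $0$ never halts. The class $\mathcal T$ consists of all infinite stars, and of the finite stars with $e$ looped and $s$ plain points such that machine $e$ halts within $s$ steps.

In a star, $\Box\bot$ defines the centre and $\Diamond\Diamond\top$ defines the looped points. Given finitely many hybrid formulas, call two non-central points *twins* if they agree on being looped and on all atoms of these formulas. Twins satisfy the same subformulas. Deleting one of two twins, or adding twins of an unnamed point, does not change the truth of these subformulas.

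**Lemma 6.3.** $\mathcal T$ is elementary and infinitely decidable.

*Proof.* Being a star is first-order, and each unwanted finite star is excluded by one sentence.

A query $(\chi;\psi_1,\dots,\psi_n)$ is $\infty$-satisfiable in $\mathcal T$ exactly when $\chi$ is satisfied in some twin-free model on a star such that either

- $n=0$ and the star is in $\mathcal T$, or
- there is an unnamed non-central point, and each $\psi_j$ holds at such a point.

Indeed, in the second case we can add infinitely many twins of every such point. Conversely, take a model witnessing the query. If it has an unnamed non-central point, keeping one point from each class of twins gives the second case. Otherwise it is finite and twin-free, and the first case holds.

Twin-free models have computably bounded size, so the condition is decidable. ∎

Given a query with $n\ge1$, regard its formulas as formulas of dimension $A$, with atoms in $\mathbf{Prop}_A\cup\mathbf{Nom}_A$. Put
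$$\theta=@_k\chi\land\bigwedge_{j=1}^n\mathsf A_K\mathsf E_A(\Box_K\bot\land@_k\psi_j).$$

**Lemma 6.4.**

1. If $\theta$ is satisfied in a model over $(\mathcal C,\mathcal T)$ with infinitely many worlds, then the query is $\infty$-satisfiable in $\mathcal C$.
2. Let $F$ be a star with $\kappa\le\infty$ points. If the query is $n\kappa$-satisfiable in $\mathcal C$, then $\theta$ is satisfied in a model whose networks are in $\mathcal C$ and whose epistemic frames are all isomorphic to $F$.

*Proof.* (1) Each agent has only one centre. Thus, for each $j$, infinitely many agents satisfy $\psi_j$ at the world named $k$. The network of that world witnesses the query.

(2) Take a model witnessing the query, and use it as the network in each of $\kappa$ worlds. Choose pairwise disjoint sets $X_j$, each consisting of $\kappa$ agents satisfying $\psi_j$. Give every agent a copy of $F$ on the set of worlds, in such a way that, for each $j$, the centres of the agents in $X_j$ cover all worlds. ∎

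*Proof of Theorem 6.1.* The "if" directions follow from Theorems 4.1 and 5.1. For the other directions, take fresh nominals $l_1,\dots,l_e$ and put
$$\zeta_e=\mathsf A_K\Big(\Diamond_K\Diamond_K\top\leftrightarrow\bigvee_{j=1}^e l_j\Big)\land\bigwedge_{i<j}\mathsf A_K\neg(l_i\land l_j).$$
This says that these nominals list, without repetition, the looped points of the current agent. Over $\mathcal T$, the formula $\zeta_0$ forces infinitely many worlds.

By Lemma 6.4, a query with $n\ge1$ is $\infty$-satisfiable exactly when $\theta\land\zeta_0$ is satisfiable over $(\mathcal C,\mathcal T)$. For $n=0$, use $\chi$ itself. Hence decidability of $\mathrm{AK}(\mathcal C,\mathcal T)$ implies infinite decidability of $\mathcal C$.

Now suppose that $\mathcal C$ is not limit-closed. Fix a query that is $N$-satisfiable for every finite $N$ but not $\infty$-satisfiable. Necessarily $n\ge1$. By Lemma 6.4, $\theta\land\zeta_e$ is satisfiable exactly when $\mathcal T$ contains a finite star with $e$ looped points, that is, when machine $e$ halts. So $\mathrm{AK}(\mathcal C,\mathcal T)$ is undecidable.

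In particular, $\neg(\theta\land\zeta_0)$ is valid. Suppose it had a derivation. The derivation would use finitely many members of $\mathrm{Log}(\mathcal T)$. Each is valid on every sufficiently large finite star $F$ without loops: a countermodel on $F$ has an unnamed plain point, and adding twins would give an infinite countermodel.

The derivation would therefore be sound for models whose networks are in $\mathcal C$ and whose epistemic frames are copies of one such $F$. By Lemma 6.4(2), one of these models satisfies $\theta\land\zeta_0$. This contradiction shows that the system is incomplete. ∎

**Example 6.5.** Decidability of the two hybrid logics is not enough even for elementary classes. Adapting an idea of [5], let $\mathcal C$ consist of the stars satisfying "if there are exactly $e$ looped points, there are fewer than $s$ plain points" whenever machine $e$ halts within $s$ steps.

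A hybrid formula is satisfiable in $\mathcal C$ exactly when it has a twin-free model on a star that is in $\mathcal C$ or has an unnamed looped point. So $\mathrm{Log}(\mathcal C)$ is decidable. However, $\mathcal C$ has an infinite frame with exactly $e$ looped points if and only if machine $e$ never halts. Thus $\mathcal C$ is not infinitely decidable, and $\mathrm{AK}(\mathcal C,\mathcal T)$ is undecidable.

## 7 Finite Models

Let $\mathcal F_\ell$ be the class of finite symmetric irreflexive frames in which every point has at most $\ell$ neighbours. Let $\mathcal E_m$ be the class of finite equivalence relations whose classes have at most $m$ points. The value $\infty$ means that there is no bound. If infinite frames are admitted as well, Corollary 5.5 gives decidability for all $\ell$ and $m$.

**Theorem 7.1.** Let $1\le\ell\le\infty$ and $2\le m\le\infty$. Then $\mathrm{AK}(\mathcal F_\ell,\mathcal E_m)$ is decidable if $\ell=\infty$ or $m=\infty$. Otherwise it is not recursively enumerable.

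The *joint satisfiability problem* of $\mathcal C$ asks, given hybrid formulas $\chi_1,\dots,\chi_r$, whether there are frames $(W,R_j)\in\mathcal C$ on one set and a common valuation $V$ such that each $\chi_j$ is satisfied in $(W,R_j,V)$.

**Lemma 7.2.** Let $\mathcal C$ and $\mathcal D$ consist of finite frames. Suppose that joint satisfiability of $\mathcal C$ is decidable, $\mathrm{Log}(\mathcal D)$ is decidable, and $\mathcal D$ is closed under finite inflation. Then $\mathrm{AK}(\mathcal C,\mathcal D)$ is decidable.

*Proof.* Call the range of a $K$-admissible colouring a *support*. We can compute the supports using $\mathrm{Log}(\mathcal D)$. We claim that an admissible matrix exists exactly when there are a finite non-empty set $X$ and a map $\sigma$ from $X$ to supports with this property:

> For each $S\in\sigma[X]$ and $t\in S$, there is an $A$-admissible $f:X\to\Gamma$ such that $f(x)\in\sigma(x)$ for all $x$, and $f(x)=t$ for some $x$ with $\sigma(x)=S$.

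For each of the finitely many possible values of $\sigma[X]$, this is an instance of joint satisfiability. We use shared variables for $\sigma$ and a renamed copy of $\lambda_A$ for each pair $(S,t)$. So the claim suffices.

Given an admissible matrix, let $\sigma(x)$ be the range of $M(x,\cdot)$.

Conversely, let $\Phi$ be the set of all $A$-admissible $f:X\to\Gamma$ with $f(x)\in\sigma(x)$ for all $x$. It is invariant under permutations of $X$ preserving $\sigma$. Therefore $\{f(x)\mid f\in\Phi\}=\sigma(x)$ for every $x$.

For a $K$-nominal $k\in\Sigma$, each support has exactly one colour containing $k$. Also, $k$ occurs in all or none of the colours of an $A$-admissible colouring. Hence exactly one member of $\Phi$ has colours containing $k$. Take as worlds one copy of each of these named members and $L$ copies of every other member. Put $M(x,f)=f(x)$.

The colouring $M(x,\cdot)$ has range $\sigma(x)$. Each of its colours containing a $K$-nominal occurs once, and each of its other colours occurs at least $L$ times. For large $L$, every $M(x,\cdot)$ is therefore the pullback of a $K$-admissible colouring along a surjection that duplicates no named point. So $M$ is admissible. ∎

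*Proof of Theorem 7.1.* Joint satisfiability of $\mathcal F_\ell$ reduces directly to finite satisfiability of $\mathrm C^2$. So does that of $\mathcal E_m$: represent each equivalence relation as the kernel of a function $F$ with fibres of size at most $m$, and translate $\Box\psi$ as
$$\exists y\,\big(F(x,y)\land\forall x\,(F(x,y)\to\psi(x))\big).$$
The classes $\mathcal F_\infty$ and $\mathcal E_\infty$ are closed under finite inflation. Lemma 7.2, with the dimensions exchanged if necessary, gives decidability.

Now let $\ell$ and $m$ be finite. By the undecidability of Hilbert's tenth problem [10], it is undecidable whether a finite system of equations of the forms
$$w=1,\qquad u+v=w,\qquad uv=w$$
has a solution in positive integers. Since multiplication by $1$ copies an unknown, we may assume that the unknowns within each equation are distinct.

We use an agent nominal $a$, an agent variable $p_u$ for each unknown $u$, and agent variables $c_1,\dots,c_{\ell-1}$. We also use world variables $e_1,\dots,e_{m-2}$. Each multiplication has its own agent variables $g,h$ and world variables $r,s$. Our formula first says, under $\mathsf U$, that all these $A$-atoms are pairwise exclusive, and likewise for the $K$-atoms.

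Put $\pi=\bigwedge_j\Diamond_Ac_j$ and
$$\mathrm{Eq}(\beta,\gamma)=\mathsf A_A\big((\beta\to\pi\land\Diamond_A\gamma)\land(\gamma\to\pi\land\Diamond_A\beta)\big).$$
Suppose that $\beta,\gamma,c_1,\dots,c_{\ell-1}$ are pairwise exclusive and $\mathrm{Eq}(\beta,\gamma)$ holds at a world. The degree bound then makes friendship at that world a bijection between the $\beta$-agents and the $\gamma$-agents.

For $w=1$, add the conjunct $\mathsf E_K\mathrm{Eq}(a,p_w)$. For $u+v=w$, add $\mathsf E_K\mathrm{Eq}(p_u\lor p_v,p_w)$. For $uv=w$, put $\mu=\Diamond_Kr\land\Diamond_Ks\land\bigwedge_j\Diamond_Ke_j$ and add
$$
\begin{aligned}
\mathsf E_Ks&\land\mathsf A_K\big(r\to\mathrm{Eq}(g\land\mu,a)\land\mathrm{Eq}(h\land\mu,p_v)\big)\\
&\land\mathsf A_K\big(s\to\mathrm{Eq}(g\land\mu,p_u)\land\mathrm{Eq}(h\land\mu,p_w)\big).
\end{aligned}
$$
Finally, add $\mathsf E_Ap_u$ for every unknown.

Given a model, let each unknown $u$ take the value $|V(p_u)|$. Equations of the first two forms hold. For a multiplication, put $N_r=|V(r)|$ and $N_s=|V(s)|>0$. By the bound $m$, an information cell on which $\mu$ holds contains exactly one $r$-world and exactly one $s$-world. Count these cells through their $r$-worlds and through their $s$-worlds, first over all $g$-agents and then over all $h$-agents. We obtain
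$$N_r=N_s\,u,\qquad N_r\,v=N_s\,w .$$
Hence $uv=w$.

Conversely, take a solution. Create the agent $a$ and, for each unknown $u$, exactly $u$ agents satisfying $p_u$. Create one world for each $e_j$ and one for each equation of the first two forms.

For each multiplication $uv=w$, create one $s$-world and $r$-worlds $r_1,\dots,r_u$. Also create $g$-agents $g_i$ and $h$-agents $h_{ij}$, where $1\le i\le u$ and $1\le j\le v$. The agents $g_i$ and $h_{ij}$ have a cell consisting of the $s$-world, $r_i$, and all the $e$-worlds. All other cells are singletons.

Give every agent created so far $\ell-1$ private friends, one for each $c_j$, in all worlds. In each world, the sets to be compared by $\mathrm{Eq}$ are pairwise disjoint and have matching sizes. Add the required matchings as friendships. The resulting model is over $(\mathcal F_\ell,\mathcal E_m)$ and satisfies the formula.

Satisfiability is thus undecidable. It is recursively enumerable because the models are finite, so validity is not. ∎

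## 8 Future Work and Perspective

### 8.1 Complexity

The procedure in Theorem 5.1 runs two unbounded searches and gives no explicit complexity bound. For a concrete pair of classes, a bound on the size of blueprints would provide one. The case of linear orders in both dimensions is a natural first problem.

### 8.2 Smaller and Larger Languages

Our decidability results apply to the original language of [11], since it is a fragment. The negative results use universal operators, so weaker assumptions may suffice without them. In the other direction, common knowledge among all agents alternates between the two dimensions without bound. It is not an operator of a single dimension, and our theorems do not cover it.
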